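\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\KR}{\overline{K}_R}
\newcommand{\kh}{\hat{k}_{R,n}}
\def\proof{\noindent{\it Proof.~~}}
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\bigskip

\centerline{\Large\bf A Short Proof of Consistency for a Nonparametric}
\smallskip
\centerline{\Large\bf Estimator in the Jump-Diffusion CIR Model}

\bigskip

{\narrower

\noindent\textit{Abstract:} Xu (2016) introduced a minimum distance estimator
of the L\'evy density of a discretely observed jump-diffusion CIR process. We
give a short proof that it is well defined, measurable and strongly
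consistent. The estimator is a fixed continuous function of an empirical
Laplace exponent, whose convergence follows from the ergodic theorem and an
elementary inequality. We also show that the root-$n$ risk bound stated in
that paper is false, and we prove a corrected bound.

\par}

\section{Introduction and main results}

The \textit{jump-diffusion CIR model} is the interest rate model of Cox et
al.\ (1985) with positive jumps added; see Ahn and Thompson (1988). It is the
nonnegative solution of
\begin{equation}\label{sde}
dX(t)=b(\beta-X(t))dt+\sqrt{2cX(t)}\,dB(t)+\int_0^\infty zN(dt,dz).
\end{equation}
Here $\beta,b,c>0$ are known, $B$ is a Brownian motion, and $N$ is an
independent Poisson random measure with intensity $k(z)\,dt\,dz$. The unknown
density $k\ge0$ belongs to $L^1(\mu)$, where $\mu(dz)=(1\wedge z)dz$ on
$(0,\infty)$. Equation \eqref{sde} has a unique strong solution, a Markov
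process whose transition probabilities satisfy
\begin{equation}\label{lap}
\int_0^\infty e^{-\lambda y}P_t(x,dy)
=\exp\Big\{-xv_t(\lambda)-\int_0^t\psi(v_s(\lambda))ds\Big\},
\end{equation}
where $\psi(u)=b\beta u+\phi_k(u)$ and
\[
v_t(\lambda)=\frac{be^{-bt}\lambda}{b+c\lambda(1-e^{-bt})},\qquad
\phi_f(u)=\int_0^\infty(1-e^{-uz})f(z)dz;
\]
see Fu and Li (2010) and Li (2011, Chapter~3). As in Xu (2016), the process is
assumed to be stationary, and we observe $X_j=X(j)$ for $j=0,\dots,n$. Letting
$t\to\infty$ in \eqref{lap} shows that any invariant law $\eta$ of $P_1$
satisfies
\begin{equation}\label{stat}
\int_0^\infty e^{-\lambda x}\eta(dx)
=\exp\Big\{-\int_0^\infty\psi(v_s(\lambda))ds\Big\}.
\end{equation}
So the invariant law is unique, and the stationary chain $(X_j)$ is ergodic.

Minimum distance estimators of a jump measure from low frequency data were
studied by Jongbloed et al.\ (2005) for Ornstein--Uhlenbeck processes and by
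Neumann and Reiss (2009) for L\'evy processes. Belomestny (2011) developed a
spectral method for affine models. The estimator considered here is due to Xu
(2016). Write $v=v_1$ and
\[
D(\lambda)=b\beta\int_0^1v_s(\lambda)ds
=\frac{b\beta}{c}\log\Big(1+\frac{c\lambda(1-e^{-b})}{b}\Big),
\qquad
\T f(\lambda)=\int_0^1\phi_f(v_s(\lambda))ds.
\]
The empirical counterpart of $\T k$ is
\[
g_n=-\log L_n,\qquad L_n=\frac1n\sum_{j=1}^nY_j,\qquad
Y_j(\lambda)=e^{-\lambda X_j+v(\lambda)X_{j-1}+D(\lambda)}.
\]
Fix a weight $w\ge0$ that vanishes outside some interval $[0,A]$ and satisfies
$0<\int w(\lambda)d\lambda<\infty$, and let
$\|g\|_w^2=\int g(\lambda)^2w(\lambda)d\lambda$. Fix also $R\ge1$ and an
envelope $k_R\ge0$ with $\mu(k_R)\le R$. Let $K_R$ consist of the
right-continuous functions $f$ with $0\le f\le k_R$ whose variation is at most
$R$ on each of the intervals $[i,i+1]$ and $[1/(i+1),1/i]$, $i\ge1$. Let $\KR$
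be its closure in $L^1(\mu)$. The estimator is
\begin{equation}\label{est}
\kh=\arg\min_{f\in\KR}\|g_n-\T f\|_w.
\end{equation}
Xu minimizes over $K_R$ and treats this set as closed. It need not be closed,
and the minimum over it need not be attained; see Remark~\ref{closure}.
Whenever a minimizer over $K_R$ does exist, it also minimizes over $\KR$, so it
is the estimator \eqref{est}.

The main results are the following two theorems, which are Theorems~1.1 and~1.2
of Xu (2016). Neither requires a moment condition beyond stationarity.

\begin{theorem}\label{t1}
The minimizer $\kh$ exists and is unique in $L^1(\mu)$. It is a continuous,
hence measurable, function of $(X_0,\dots,X_n)$.
\end{theorem}

\begin{theorem}\label{t2}
If $k\in\KR$, in particular if $k\in K_R$, then $\mu(|\kh-k|)\to0$ almost
surely.
\end{theorem}

Theorem~1.3 of Xu (2016) asserts that $\sqrt n\,\E[\mu(|\kh-k|)]$ is bounded
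for $k\in K_R$ under the condition
\begin{equation}\label{cond}
\int_0^\infty z^2k(z)dz<\infty,\quad\mbox{and \eqref{stat} is finite for }
\lambda>-\kappa,\quad\mbox{where }\kappa=\frac{b}{c(e^b-1)}.
\end{equation}
We do not prove that assertion, because it is false. The next theorem gives the
root-$n$ rate in a weaker norm, together with a bound in the original norm. Its
moment assumption follows from \eqref{cond}, since $v(A)<v(\infty)=\kappa$.

\begin{theorem}\label{t3}
If $k\in\KR$ and $\E[e^{v(A)X_0}]<\infty$, then for some constant $C$ and all
$n\ge1$,
\[
\E\big[\|\T(\kh-k)\|_w^2\big]\le\frac Cn,\qquad
\E\big[\mu(|\kh-k|)\big]\le C\omega(n^{-1/2}).
\]
Here $\omega(\delta)=\sup\{\mu(|f-k|):f\in\KR,\ \|\T(f-k)\|_w\le\delta\}$,
and $\omega(\delta)\to0$ as $\delta\to0$.
\end{theorem}

Taking $\gamma=1/2$ in the last theorem shows that no estimator at all has the
property asserted by Xu.

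\begin{theorem}\label{t4}
Let $\beta=b=c=1$, $k_R=R1_{[1,2)}$ and $\gamma>1/3$. For every sequence of
estimators $\tilde k_n=\tilde k_n(X_0,\dots,X_n)$ with values in $L^1(\mu)$,
there is a density $k\in K_3$ satisfying \eqref{cond} for which
\[
\limsup_{n\to\infty}n^\gamma\,\E\big[\mu(|\tilde k_n-k|)\big]=\infty.
\]
\end{theorem}

The idea of inverting $\T$ on a compact set is taken from Xu (2016). His proofs
use a measurable selection theorem, repeated diagonal extractions and uniform
convergence of $L_n$. For the first bound of Theorem~\ref{t3}, which is his
Lemma~3.2, he also uses a martingale central limit theorem and Skorohod's
representation. We need none of these. The estimator is a
\textit{quasi-solution} of $\T f=g_n$ in the sense of Ivanov (1962), and
Ivanov's short argument, reproduced below, makes it a continuous function of
$g_n$. This gives measurability and reduces consistency to convergence of $g_n$
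in $L^2(w)$. That convergence and the risk bound both come from the single
inequality \eqref{key}.

Section~2 contains the proof of Theorem~\ref{t1}. Section~3 begins with the
proof of Theorem~\ref{t2} and then turns to the risk.

\medskip

{\bf Notation:} We write $\|f\|_\mu=\mu(|f|)=\int|f|d\mu$, and $L^2(w)$ for the
Hilbert space with norm $\|\cdot\|_w$. The letter $C$ stands for finite
constants independent of $n$ and $\lambda$.

\section{Existence, uniqueness and continuity}

\begin{lemma}\label{compact}
The set $\KR$ is nonempty, convex and compact in $L^1(\mu)$.
\end{lemma}

\proof The set $K_R$ is convex and contains $0$, so we only need to show that
it is totally bounded. Given $\varepsilon>0$, choose an integer $m\ge2$ such
that the $\mu$-integral of $k_R$ outside $[1/m,m)$ is less than $\varepsilon$.
Cut $[1/m,m)$ into finitely many intervals of length at most
$\varepsilon/(2mR)$. Replace $f\in K_R$ on each of them by its value at the
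left endpoint, and by $0$ elsewhere. The variation of $f$ on $[1/m,m]$ is at
most $2mR$, so the error in $L^1(\mu)$ is at most $2\varepsilon$. The resulting
step functions have norm at most $R+2\varepsilon$ and lie in a fixed
finite-dimensional space. Hence $K_R$ has a finite $3\varepsilon$-net.
\qed

\begin{lemma}\label{inj}
The linear map $\T:L^1(\mu)\to L^2(w)$ is bounded and injective.
\end{lemma}

\proof The identity $1/v_s(\lambda)+c/b=e^{bs}(1/\lambda+c/b)$ shows that $v_s$
maps the half-plane ${\rm Re}\,\lambda>0$ into itself, that
$|v_s(\lambda)|\le e^{-bs}|\lambda|$ there, and that $v_s\circ v_t=v_{s+t}$.
For ${\rm Re}\,u\ge0$ we have $|1-e^{-uz}|\le(2+|u|)(1\wedge z)$. Thus $\phi_f$
is continuous on $[0,\infty)$, and $\T f$ is holomorphic on the half-plane with
$|\T f(\lambda)|\le(2+|\lambda|)\|f\|_\mu$. In particular $\T$ is bounded.

Suppose $\|\T f\|_w=0$. Then $\T f$ vanishes on a subset of $(0,\infty)$ of
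positive measure, hence identically. Fix $\lambda>0$ and put
$h(s)=\phi_f(v_s(\lambda))$. Then
\[
\int_t^{t+1}h(s)ds=\T f(v_t(\lambda))=0,\qquad t\ge0.
\]
Differentiating in $t$ shows that $h$ has period $1$. But
$h(s)\to\phi_f(0)=0$ as $s\to\infty$, so $\phi_f(\lambda)=h(0)=0$. The
integrable function $(1-e^{-z})f(z)$ therefore has Laplace transform
$\phi_f(\lambda+1)-\phi_f(\lambda)\equiv0$, and $f=0$ almost everywhere.
\qed

\noindent\textit{Proof of Theorem~\ref{t1}.} By the two lemmas, $\T\KR$ is a
nonempty compact convex subset of a Hilbert space. So the nearest point map
$\Pi:L^2(w)\to\T\KR$ is well defined and $1$-Lipschitz. Moreover
$\T^{-1}:\T\KR\to\KR$ is continuous, being the inverse of a continuous
injection on a compact set. Hence \eqref{est} has the unique solution
\begin{equation}\label{rep}
\kh=\Phi(g_n),\qquad\mbox{where }\Phi=\T^{-1}\circ\Pi\mbox{ is continuous.}
\end{equation}
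Finally, $g_n(\lambda)$ is jointly continuous in the data and
$\lambda\in[0,A]$, so $g_n\in L^2(w)$ depends continuously on the data.
\qed

If pointwise values are wanted, $\limsup_{m}m\int_z^{z+1/m}\kh(y)dy$ is a
version of $\kh$ that is jointly measurable in the data and $z>0$.

\begin{remark}\label{closure}\rm
The closure in \eqref{est} cannot be omitted. Take
$k_R=R1_{[1/4,3/10)\cup[1/3,1)}$. Its variation on $[1/4,1/3]$ is $2R$, but
moving the jump at $1/3$ slightly to the right gives an element of $K_R$. So
$k_R\in\KR\setminus K_R$. The event $\{X_1\ge X_0+b\beta+R\}$ has positive
probability, since $P_1(x,\cdot)$ has as a convolution factor the gamma law
with Laplace transform $e^{-D}$. On this event
$g_1(\lambda)\ge R\lambda\ge\T k_R(\lambda)\ge\T f(\lambda)$ for all $f\in\KR$
and $\lambda\ge0$. Hence $\hat k_{R,1}=k_R$, and there is no minimizer in
$K_R$.
\end{remark}

\section{Consistency and risk bounds}

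Put $L=e^{-\T k}$. By \eqref{lap} and the Markov property,
\begin{equation}\label{mean}
\E[Y_j(\lambda)\,|\,X_0,\dots,X_{j-1}]=L(\lambda)\le1.
\end{equation}
On $[0,A]$ we have $Y_j\ge e^{-AX_j}$, so both $L_n$ and $L$ are at least
\[
\ell_n=\Big(\frac1n\sum_{j=1}^ne^{-AX_j}\Big)\wedge\E[e^{-AX_0}].
\]
Thus $|\log L_n-\log L|\le\log(1+|L_n-L|/\ell_n)$. Since
$\log(1+t)\le\sqrt t\wedge t$ for $t\ge0$, we obtain
\begin{equation}\label{key}
|g_n-\T k|^2\le\frac{|L_n-L|}{\ell_n}\wedge\frac{|L_n-L|^2}{\ell_n^2}
\qquad\mbox{on }[0,A].
\end{equation}

\noindent\textit{Proof of Theorem~\ref{t2}.} By \eqref{key} and the identity
$|x|=x+2(-x)^+$, familiar from Scheff\'e's lemma,
\[
\ell_n\|g_n-\T k\|_w^2\le\int(L_n-L)w\,d\lambda+2\int(L-L_n)^+w\,d\lambda.
\]
By Birkhoff's ergodic theorem, $\ell_n\to\E[e^{-AX_0}]>0$ almost surely. The
same theorem, applied to the variables $\int Y_jw\,d\lambda$ with mean
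$\int Lw\,d\lambda$, shows that the first integral tends to $0$ almost surely.
It also gives $L_n(\lambda)\to L(\lambda)$ almost surely for each $\lambda$. By
Fubini's theorem, with probability one this holds for almost every $\lambda$,
and then the second integral tends to $0$ because $(L-L_n)^+\le1$. So
$g_n\to\T k$ in $L^2(w)$ almost surely, and \eqref{rep} gives
$\kh=\Phi(g_n)\to\Phi(\T k)=k$.
\qed

The two main theorems are now proved. The rest of the paper concerns the risk.

\medskip

\noindent\textit{Proof of Theorem~\ref{t3}.} For $\lambda\in[0,A]$ we have
$Y_1(\lambda)^2\le e^{v(A)X_0+D(A)}Y_1(\lambda)$. By \eqref{mean}, it follows
that $\E[Y_1(\lambda)^2]\le C$, and the variables $Y_j(\lambda)-L(\lambda)$ are
orthogonal. Hence
\[
\E\big[\|L_n-L\|_w^2\big]\le C/n.
\]
Let $m=\E[X_0]$ and $G_n=\{n^{-1}\sum_{j=1}^nX_j\le m+1\}$. Differentiating
\eqref{lap} at $\lambda=0$ shows that $\E[X_j|X_0]-e^{-bj}X_0$ is constant. So
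${\rm Cov}(X_0,X_j)=e^{-bj}{\rm Var}(X_0)$, and $\PP(G_n^c)\le C/n$ by
Chebyshev's inequality. On $G_n$, Jensen's inequality gives
$\ell_n\ge e^{-A(m+1)}$, so by \eqref{key},
\[
\|\T(\kh-k)\|_w=\|\Pi g_n-\Pi\T k\|_w\le\|g_n-\T k\|_w\le C\|L_n-L\|_w.
\]
On $G_n^c$ the left side is at most the diameter of $\T\KR$. This proves the
first bound.

For the second, put $t=1+\sqrt n\,\|\T(\kh-k)\|_w$, so that $\E[t]\le C$. By
convexity $f=k+(\kh-k)/t$ lies in $\KR$, and $\|\T(f-k)\|_w\le n^{-1/2}$.
Therefore $\|\kh-k\|_\mu\le t\,\omega(n^{-1/2})$, and we take expectations.
Finally, $\omega(0+)=0$ because $\T^{-1}$ is continuous on $\T\KR$.
\qed

The proof of Theorem~1.3 in Xu (2016) obtains $\omega(\delta)=O(\delta)$ from
the bounded inverse theorem. That theorem concerns bijections between Banach
spaces and does not apply to the compact set $\T\KR$. To refute the conclusion
itself we use Assouad's hypercube method (see Tsybakov, 2009, Chapter~2). The
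passage to a single density by Fatou's lemma follows Antos and Lugosi (1998)
and Antos et al.\ (2000). The atom at zero of the jump component was used for
another purpose by Jin et al.\ (2015).

\medskip

\noindent\textit{Proof of Theorem~\ref{t4}.} Choose $p>1$ such that
$q=(2p-1)/(3p)<\gamma$, and let $a_j=j^{-p}/\sum_{i\ge1}i^{-p}$. Partition
$[1,2)$, from left to right, into intervals $I_j$ of length $a_j$, closed on
the left and open on the right. For $\theta\in\{0,1\}^{\mathbb N}$ put
\[
f_\theta=1_{[1,2)}+\sum_{j\ge1}\theta_ja_j1_{I_j}.
\]
This function is right-continuous and at most $2$, and its variation on $[1,2]$
is at most $1+2\sum_ja_j=3$. So $f_\theta\in K_3$.

For $k=f_\theta$ the function $\psi$ is entire with $\psi(0)=0$. Also
$|v_s(\lambda)|\le e^{-s}|\lambda|/(1-|\lambda|)$ for $|\lambda|<1$. Thus the
integral in \eqref{stat} converges for $\lambda\ge0$ and is holomorphic in the
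unit disc. So a stationary law $\eta_\theta$ exists and has exponential moments
of every order less than $1$. As $\kappa=1/(e-1)<1$, condition \eqref{cond}
holds. Write $\PP_\theta$ for the law of the stationary chain. By \eqref{lap}
and \eqref{stat} its finite-dimensional distributions are weakly continuous,
hence measurable, in $\theta$.

Let $J_n=\{j:na_j^3\le1\}$ and $j\in J_n$. Suppose $\theta$ and $\theta'$ agree
except that $\theta_j=0$ and $\theta'_j=1$. We claim that every event $F$
determined by $(X_0,\dots,X_n)$ satisfies
\begin{equation}\label{test}
\PP_\theta(F)+\PP_{\theta'}(F^c)\ge\tfrac12e^{-9/4}.
\end{equation}
The sample is built from the independent objects $X_0$, $B$ and $N$ by running
the CIR diffusion between finitely many jumps. Let $Z=N((0,n]\times I_j)$. The
two densities are constant on $I_j$ and agree elsewhere, so the conditional law
of the sample given $(X_0,Z)$ is the same in both models. If $Q$ and $Q'$ are
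the two laws of $(X_0,Z)$, the left side of \eqref{test} is therefore at least
\[
\int dQ\wedge dQ'\ge\frac12\Big(\int\sqrt{dQ\,dQ'}\Big)^2,
\]
by the Cauchy--Schwarz inequality. By independence, the affinity
$\int\sqrt{dQ\,dQ'}$ is the product of the affinities for $Z$ and for $X_0$.
The variable $Z$ is Poisson with mean $na_j$ or $na_j(1+a_j)$, so its affinity
is
\[
\exp\big\{-\tfrac12na_j(\sqrt{1+a_j}-1)^2\big\}\ge e^{-na_j^3/8}\ge e^{-1/8}.
\]
By \eqref{stat}, $\eta_{\theta'}=\eta_\theta*\rho$, where $\rho$ is the
stationary law for $\beta=0$ and jump density $a_j1_{I_j}$. Letting
$\lambda\to\infty$ in its Laplace transform and using
$v_s(\lambda)\le1/(e^s-1)$, we get
\[
\rho(\{0\})\ge\exp\Big\{-a_j^2\int_0^\infty
\Big(1\wedge\frac2{e^s-1}\Big)ds\Big\}\ge e^{-2},
\]
since the integral equals $\log(27/4)<2$. Hence
$\eta_{\theta'}\ge e^{-2}\eta_\theta$, and the affinity for $X_0$ is at least
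$e^{-1}$. This proves \eqref{test}.

Now let $\tilde\theta_{n,j}$ be the smallest $t\in\{0,1\}$ that minimizes
$\int_{I_j}|\tilde k_n-1-ta_j|dz$. If $\tilde\theta_{n,j}\ne\theta_j$, the
triangle inequality gives $\int_{I_j}|\tilde k_n-f_\theta|dz\ge a_j^2/2$.
Therefore $\E_\theta[\|\tilde k_n-f_\theta\|_\mu]\ge s_nr_n(\theta)/2$, where
\[
s_n=\sum_{j\in J_n}a_j^2\asymp n^{-q},\qquad
r_n(\theta)=\frac1{s_n}\sum_{j\in J_n}a_j^2\,
\PP_\theta(\tilde\theta_{n,j}\ne\theta_j)\in[0,1].
\]
Let $\pi$ be the law of a sequence of independent fair bits. By \eqref{test},
$\int r_nd\pi\ge e^{-9/4}/4$ for all $n$. Fatou's lemma, applied to $1-r_n$,
yields a $\theta$ with $\limsup_nr_n(\theta)>0$. Since $n^\gamma s_n\to\infty$,
the density $k=f_\theta$ has the required property.
\qed

\end{document}
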